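# Identifying the Kernel of a Heterogeneous Linear-Quadratic Mean Field Game from Its Aggregate Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether population averages reveal the interaction kernel of a linear-quadratic mean field game. Types have distinct risk aversions, the control is nondegenerate, and the coefficient matrices shared by all agents are known. An observer announces the same linear reward to everyone and records only the change in the mean state of the whole population. We prove that this response operator, known at any infinite set of market-wide risk levels, determines the distribution of risk aversion and all of the kernel that enters the game. The kernel may be any matrix-valued Hilbert-Schmidt kernel. One risk level suffices within a class of small analytic kernels, and among generic kernels on finite type spaces. For a scalar state and symmetric interaction through the reward, one level suffices among kernels whose Lipschitz constant is below an explicit threshold. The threshold is sharp: at it, every distribution of risk aversion admits a kernel that reproduces the response of a single isolated agent. In the same scalar model, no finite set of levels identifies all kernels.

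## 1 Introduction

In a mean field game, each agent reacts to a statistic of a very large population [1, 2]. Graphon and kernel models let that statistic depend on the agent's position in a network [3, 4]. Their equilibrium theory takes the network as given, although the available data often consist only of totals.

Wang and Xia [5] recently studied a linear-quadratic market with two sources of heterogeneity. A kernel $K$ specifies who influences whom, and a risk aversion $\gamma$ multiplies each agent's running and terminal penalties. They observe that multiplication by $\gamma$ mixes the eigenmodes of $K$. In particular, it feeds modes with zero population average into the market average. We therefore ask: *can the two sources of heterogeneity be separated, and recovered, from the market average alone?*

To state the question precisely, add a deterministic reward $f_t^\top X_t$, announced in advance and identical for all agents. Let $\Lambda_vf$ be the resulting change in
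$$t\longmapsto\int \mathbb E[X_t^\gamma]\,\lambda(\mathrm d\gamma),$$
where $\lambda$ is the distribution of risk aversion and $v>0$ is a market-wide factor on the risk penalties. The operator $\Lambda_v$ is a continuous-time version of the sequence-space Jacobian of macroeconomics [6]. No type is targeted or observed separately, and $\lambda$ is unknown.

The closest identification results that we know use finer data. Liu, Mou and Zhang [7] recover costs in a mean field game from measurements of the value function. Zhang, Tan, Wang and Yang [8] learn a graphon from sampled agents, and de Paula, Rasul and Souza [9] identify network ties from individual outcomes. Kiran and Pereira [10] use mean-field measurements, but combine them with localized perturbations and sparsity. For finite linear networks with known node dynamics, van Waarde, Tesi and Camlibel [11] characterize identifiability when all nodes are measured. They prove that identical single-input single-output nodes must all be measured or all be excited, and give a two-node example in which heterogeneity removes this requirement. We remove it for a continuum of types whose distribution is itself unknown.

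Our proofs exploit the two-point boundary conditions of the equilibrium system, which prevent $\Lambda_v$ from being a convolution. The argument for arbitrary kernels adapts the high-energy Born limit of inverse scattering [12]. The arguments at a single level start from the realization theory of boundary value systems developed by Krener [13] and by Gohberg, Kaashoek and Lerer [14]. That theory determines a system at best up to a change of coordinates, and in Hilbert space even the usual isomorphism theorem fails; see [15]. We show that the type-dependent terminal penalty forces the possibly unbounded change of coordinates to be the identity.

Our results are as follows. They assume distinct risk aversions, known common matrices and nondegenerate control, and they concern risk levels at which the equilibrium is unique.

- **Arbitrary kernels.** The responses at any infinite set of risk levels determine $\lambda$ and the interaction coefficients $CK$ and $SK$ of the drift and the reward. No smallness, symmetry or smoothness is needed (Theorem 3.3).
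- **One risk level.** A single $\Lambda_v$ suffices among kernels that are small in an explicit analytic norm (Theorem 4.3), and among generic kernels on finite type spaces (Corollary 4.4). The first class contains the three-mode market of [5] at weak interaction.
- **A sharp threshold.** Take a scalar state, $C=0$, $S\neq0$ and symmetric kernels, and let $Q_0$ be the running penalty weight. A single $\Lambda_v$ suffices among kernels with Lipschitz constant below $vQ_0/|S|$ (Theorem 5.2). At that constant, any population can imitate one isolated agent (Theorem 5.4).
- **Finitely many levels do not suffice in general.** In this scalar model, for every finite set of levels, two different polynomial kernels have the same responses (Theorem 5.5).

Section 2 sets up the game and its response operator. Section 3 treats infinitely many risk levels, and Section 4 treats one. Section 5 contains the scalar results and the financial example, and Section 6 concludes.

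## 2 Preliminaries

### 2.1 Notation and Functional Setting

Fix $T>0$ and $\Theta=[\underline\gamma,\overline\gamma]$ with $0<\underline\gamma<\overline\gamma$. We label each type by its risk aversion $\gamma\in\Theta$. In the setting of [5], this means that the profile $\theta\mapsto\gamma(\theta)$ is injective.

A *market* is a pair $(\lambda,K)$, where $\lambda$ is a Borel probability measure on $\Theta$ and $K\in L^2(\lambda\otimes\lambda;\mathbb R^{k\times k})$. Let $\mathcal H=L^2(\lambda;\mathbb R^k)$, let $\mathcal K$ be the integral operator with kernel $K$, and let $\kappa_K=\|\mathcal K\|$. Matrices and functions of $\gamma$ act on $\mathcal H$ by multiplication.

We write $\mathbf 1:\mathbb R^k\to\mathcal H$ for the inclusion of the constants, so that $\mathbf 1^*w=\int w\,\mathrm d\lambda$. Polynomials in $\gamma$ with values in $\mathbb R^k$ are dense in $\mathcal H$. Spaces are complexified when a complex parameter appears. Objects belonging to a second market carry a tilde.

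### 2.2 The Game and Its Aggregate Response

Given a risk level $v>0$ and $f\in L^2(0,T;\mathbb R^k)$, an agent of type $\gamma$ controls
$$\mathrm dX_t^\gamma=\bigl(AX_t^\gamma+Du_t+Cm_t(\gamma)\bigr)\mathrm dt+\Sigma\,\mathrm dW_t,\qquad X_0^\gamma=\xi^\gamma,$$
and maximizes
$$\mathbb E\Bigl[\int_0^T\Bigl(-\frac{v\gamma}2(X_t^\gamma)^\top Q_0X_t^\gamma-\frac12u_t^\top Ru_t+(X_t^\gamma)^\top\bigl(Sm_t(\gamma)+f_t\bigr)\Bigr)\mathrm dt-\frac{v\gamma}2(X_T^\gamma)^\top G_0X_T^\gamma\Bigr]$$
over square-integrable progressively measurable controls. The initial states are jointly measurable and square integrable. In equilibrium, $m_t=\mathcal Kx_t$ with $x_t(\gamma)=\mathbb E[X_t^\gamma]$. The model of [5, Section 4] has $k=2$, $v=1$, $f=0$ and a symmetric scalar kernel.

**Assumption 2.1.** The horizon and the matrices $A,C,D,S,Q_0,G_0,R$ are common to all markets being compared. The matrices $Q_0$, $G_0$, $R$ and $M=DR^{-1}D^\top$ are symmetric positive definite.

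This assumption holds throughout. Replacing the state by $M^{-1/2}X$ and then rotating it, we may suppose that $M=I$ and that the running penalty is $Q=\operatorname{diag}(q_1,\dots,q_k)$. We write $G$ for the transformed terminal penalty and keep the other names. The kernel is conjugated by a fixed matrix.

For prescribed $m$, the individual problem is strictly concave, and its optimizer is characterized by the linear forward-backward system of the maximum principle, as in [5, Section 4.1]. The expectations of the state and adjoint solve a linear boundary value problem, whose solution is unique by (2.2) below with $\mathcal K=0$. Hence equilibria correspond bijectively to solutions of
$$\begin{aligned}\dot x&=\mathcal Ax+p,& x_0&=\mathbb E[\xi],\\ \dot p&=-A^\top p+v\gamma Qx-S\mathcal Kx-\mathbf 1f,& p_T&=-v\gamma Gx_T,\end{aligned}\tag{2.1}$$
where $\mathcal A=A+C\mathcal K$.

**Definition 2.1.** A level $v$ is *regular* if (2.1) with $f=0$ and $x_0=0$ has only the zero solution. At a regular level, the *aggregate response* is $\Lambda_vf=\mathbf 1^*x$, where $x$ solves (2.1) with $x_0=0$. Two markets are *equivalent* if $\lambda=\widetilde\lambda$, $CK=C\widetilde K$ and $SK=S\widetilde K$ almost everywhere.

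Lemma 2.2 shows that $\Lambda_v$ is well defined. By linearity, $\Lambda_vf$ is the change in the market average caused by $f$, whatever $\xi$ and $\Sigma$ may be.

Equivalent markets define the same game. Equivalence implies $K=\widetilde K$ if $\ker C\cap\ker S=\{0\}$, or if both kernels are scalar and $(C,S)\neq(0,0)$.

### 2.3 Regular Risk Levels

If $(x,p)$ solves (2.1) with $f=0$ and $x_0=0$, then differentiating $\langle x,p\rangle$ gives
$$v\langle\gamma Gx_T,x_T\rangle+\int_0^T\bigl(\|p\|^2+v\langle\gamma Qx,x\rangle\bigr)\mathrm dt=\int_0^T\bigl(\langle S\mathcal Kx,x\rangle-\langle C\mathcal Kx,p\rangle\bigr)\mathrm dt.\tag{2.2}$$
Consequently $v$ is regular under the uniqueness condition of [5], which here reads
$$v\underline\gamma\min_iq_i>\|S\|\kappa_K+\tfrac14\|C\|^2\kappa_K^2.\tag{2.3}$$

We shall use the analytic Fredholm theorem [16, Theorem VI.14]. It states that if $\mathcal T(v)$ is a holomorphic family of compact operators on a connected open set, and $I+\mathcal T(v)$ is invertible at one point, then its inverse is meromorphic.

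**Lemma 2.2.** *At a regular level, (2.1) has a unique solution for all $f$ and $x_0$. All but finitely many $v>0$ are regular. The map $v\mapsto\Lambda_v$ extends meromorphically to a connected complex neighborhood of $[0,\infty)$ that is independent of the market.*

*Proof.* Solve the differential equations in (2.1) with $f=0$ and initial value $(0,p_0)$, and put
$$\Delta(v)p_0=p_T+v\gamma Gx_T.$$
The family $\Delta$ is entire. By Duhamel's formula, it differs by a compact operator from the corresponding family $\Delta_0$ for $\mathcal K=0$.

The operator $\Delta_0(v)$ is multiplication by $d(v\gamma)$ for an entire matrix function $d$. Identity (2.2) for a single type with $\mathcal K=0$ shows that $d$ is invertible on $[0,\infty)$. Thus $\Delta_0(v)$ is invertible on a connected neighborhood of $[0,\infty)$ determined by $d$ and $\Theta$. There $\Delta(v)$ is Fredholm of index zero, so it is invertible at every regular level.

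All large $v$ are regular by (2.3). Hence $\Delta^{-1}$ is meromorphic and has finitely many poles on $[0,\infty)$. Finally, the terminal condition in (2.1) equates $\Delta(v)p_0$ with an entire family of bounded operators applied to $(x_0,f)$. This gives the remaining assertions. ∎

## 3 Identification from Infinitely Many Risk Levels

For large $v$, a reward concentrated near either end of $[0,T]$ produces a boundary layer of width $\varepsilon=v^{-1/2}$. We expand the two layers in $\varepsilon$. Order zero determines $\lambda$, and order one determines $CK$. To determine $SK$ we need orders two and three, and we add the two layers to cancel their drift corrections.

### 3.1 Boundary Layers

Eliminating $p$ from (2.1), with $x_0=0$, gives
$$-\ddot x+\mathcal J\dot x+(v\Omega+\mathcal W)x=\mathbf 1f,\qquad x_0=0,\qquad \dot x_T+(v\gamma G-\mathcal A)x_T=0,\tag{3.1}$$
where
$$\Omega=\gamma Q,\qquad\mathcal J=\mathcal A-A^\top,\qquad\mathcal W=A^\top\mathcal A-S\mathcal K.$$
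Put $Z_\varepsilon=(\gamma G-\varepsilon^2\mathcal A)^{-1}$ and $Z=Z_0$. The substitutions $\tau=t/\varepsilon$ and $\tau=(T-t)/\varepsilon$ lead to two problems on the half-line:
$$-x''\pm\varepsilon\mathcal Jx'+(\Omega+\varepsilon^2\mathcal W)x=\varphi,\qquad x(0)=\begin{cases}0&\text{for the sign }+,\\ \varepsilon Z_\varepsilon x'(0)&\text{for the sign }-.\end{cases}\tag{3.2}$$

Let $\mathsf R$ be the inverse of $-\partial_\tau^2+\Omega$ on $L^2(\mathbb R_+;\mathcal H)$ with the Dirichlet condition. For $\psi\in\mathcal H$, let $(\mathsf E\psi)(\tau)=e^{-\tau\Omega^{1/2}}\psi$. Integration by parts gives $(\mathsf R\varphi)'(0)=\mathsf E^*\varphi$.

The differential expression and the boundary condition in (3.2) define operators
$$H^2(\mathbb R_+;\mathcal H)\to L^2(\mathbb R_+;\mathcal H)\times\mathcal H$$
that depend analytically on $\varepsilon$. At $\varepsilon=0$ they have the inverse $(\varphi,\psi)\mapsto\mathsf R\varphi+\mathsf E\psi$. Therefore (3.2) has solution operators $\mathsf R^\pm_\varepsilon$ that are analytic near $0$. From $x=\mathsf R(\varphi\mp\varepsilon\mathcal Jx'-\varepsilon^2\mathcal Wx)+\mathsf Ex(0)$ we obtain
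$$\begin{aligned}\mathsf R_\varepsilon^+&=\mathsf R-\varepsilon\mathsf R\mathcal J\partial_\tau\mathsf R+O(\varepsilon^2),\\ \mathsf R_\varepsilon^-&=\mathsf R+\varepsilon\mathsf R\mathcal J\partial_\tau\mathsf R+\varepsilon\mathsf EZ\mathsf E^*+O(\varepsilon^2).\end{aligned}\tag{3.3}$$

**Lemma 3.1.** *If $\Lambda_v=\widetilde\Lambda_v$ along a sequence $v\to\infty$, then for all small $\varepsilon$,*
$$\mathbf 1^*\mathsf R_\varepsilon^\pm\mathbf 1=\mathbf 1^*\widetilde{\mathsf R}_\varepsilon^\pm\mathbf 1\quad\text{on }L^2(\mathbb R_+;\mathbb R^k).\tag{3.4}$$

*Proof.* Take compactly supported $f,h\in L^2(\mathbb R_+;\mathbb R^k)$, fix a sign, and put $x_\varepsilon=\mathsf R_\varepsilon^\pm\mathbf 1f$. Conjugation by $e^{c\tau}$ changes the operators defining (3.2) by $O(c)$. Hence, for some $c>0$, the functions $e^{c\tau}x_\varepsilon$ are bounded in $H^2$ uniformly for small $\varepsilon$.

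Set $f_\varepsilon^+(t)=f(t/\varepsilon)$ and $f_\varepsilon^-(t)=f((T-t)/\varepsilon)$, and define $h^\pm_\varepsilon$ likewise. Let $y_\varepsilon$ be the solution of (3.1) with $v=\varepsilon^{-2}$ and reward $\varepsilon^{-2}f_\varepsilon^\pm$, written in the variable $\tau$. It solves the differential equation in (3.2) on $(0,T/\varepsilon)$ with $\varphi=\mathbf 1f$.

Suppose that $w\in H^2(0,T/\varepsilon;\mathcal H)$ satisfies the same two boundary conditions as $y_\varepsilon$. For small $\varepsilon>0$,
$$\int_0^{T/\varepsilon}\bigl\langle-w''\pm\varepsilon\mathcal Jw'+(\Omega+\varepsilon^2\mathcal W)w,w\bigr\rangle\,\mathrm d\tau\ge c_1\|w\|_{H^1}^2,$$
with $c_1>0$ independent of $\varepsilon$. Indeed, $\Omega$ is uniformly positive, and the only boundary term is $\varepsilon^{-1}\langle Z_\varepsilon^{-1}w,w\rangle\ge0$, evaluated at the endpoint corresponding to $t=T$.

Choose cutoffs $\chi$ with uniformly bounded derivatives, equal to $1$ on $[0,T/\varepsilon-2]$ and to $0$ beyond $T/\varepsilon-1$. Then $\chi x_\varepsilon$ satisfies both boundary conditions, and it satisfies the equation up to an $L^2$ error $O(e^{-cT/\varepsilon})$. The estimate applied to $w=y_\varepsilon-\chi x_\varepsilon$ yields
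$$\varepsilon^{-3}\bigl\langle\Lambda_{\varepsilon^{-2}}f_\varepsilon^\pm,h_\varepsilon^\pm\bigr\rangle=\bigl\langle\mathbf 1^*\mathsf R_\varepsilon^\pm\mathbf 1f,h\bigr\rangle+O(e^{-cT/\varepsilon}).$$

The same holds for the second market. Thus the difference of the two sides of (3.4), tested against $f$ and $h$, is an analytic function of $\varepsilon$ that is exponentially small along a sequence tending to $0$. All its Taylor coefficients vanish. Density of the test functions finishes the proof. ∎

### 3.2 A Commutator Lemma

For $\omega>0$, write $g_\omega=(\omega^2+\Omega)^{-1}$.

**Lemma 3.2.** *Let $\mathcal D$ be a Hilbert-Schmidt operator on $\mathcal H$ such that, for all $\omega,\eta>0$,*
$$\mathbf 1^*g_\omega\mathcal Dg_\omega\mathbf 1=0,\qquad\mathbf 1^*\bigl(g_\eta\mathcal Dg_\eta Zg_\omega+g_\eta Zg_\omega\mathcal Dg_\omega\bigr)\mathbf 1=0.\tag{3.5}$$
*Then $\mathcal D=0$.*

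*Proof.* Choose a compact interval $\Theta'\subset(0,\infty)$ containing $(q_i/q_j)\Theta$ for all $i,j$, and put $\mathcal C=C^1(\Theta';\mathbb R^k)$.

The functions $g_\omega\alpha$, with $\omega>0$ and $\alpha\in\mathbb R^k$, span a dense subspace of $\mathcal C$, and hence of $\mathcal H$. To see this, expand in $\omega^{-2}$. A continuous functional that annihilates these functions annihilates every $\gamma^nQ^n\alpha$, and therefore every polynomial.

Let $\mathcal D_{ij}(\gamma,\gamma')$ be the kernel of $\mathcal D$. Define a bounded map $\mathcal Y:\mathcal C\to\mathcal H$ by
$$(\mathcal Yw)_i(\gamma)=\sum_j\int\mathcal D_{ij}(\gamma,\gamma')\,\frac{w_j(\gamma')-w_j(q_i\gamma/q_j)}{q_j\gamma'-q_i\gamma}\,\lambda(\mathrm d\gamma'),$$
where the quotient means $w_j'(\gamma')/q_j$ when its denominator vanishes. Direct substitution gives $\mathcal Y\mathbf 1=0$ and $\mathcal Y\Omega-\Omega\mathcal Y=\mathcal D$ on $\mathcal C$. Consequently
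$$g_\omega\mathcal Dg_\omega=g_\omega\mathcal Y-\mathcal Yg_\omega\quad\text{on }\mathcal C.$$

The first identity in (3.5) becomes $\mathbf 1^*\mathcal Yg_\omega\mathbf 1=0$, so $\mathbf 1^*\mathcal Y=0$ by density. The second then becomes
$$\mathbf 1^*g_\eta(\mathcal YZ-Z\mathcal Y)g_\omega\mathbf 1=0.$$
Density in $\mathcal H$ and in $\mathcal C$ gives $\mathcal YZ=Z\mathcal Y$. Hence $\mathcal YZ^n\mathbf 1=Z^n\mathcal Y\mathbf 1=0$ for every $n\geq0$.

Since $Z^n=\gamma^{-n}G^{-n}$, the map $\mathcal Y$ vanishes on all polynomials in $1/\gamma$. These are dense in $\mathcal C$. Thus $\mathcal Y=0$, and so $\mathcal D=0$. ∎

### 3.3 Identification of Arbitrary Kernels

**Theorem 3.3.** *Under Assumption 2.1, suppose that two markets satisfy $\Lambda_v=\widetilde\Lambda_v$ at infinitely many levels $v>0$ that are regular for both. Then the markets are equivalent.*

*Proof.* If these levels form a bounded set, they accumulate in $[0,\infty)$, and the meromorphic function $\Lambda_v-\widetilde\Lambda_v$ vanishes identically. In every case, then, the responses agree along a sequence $v\to\infty$, and (3.4) holds.

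Under the unitary sine transform on $\mathbb R_+$, the operator $\mathsf R$ becomes multiplication by $g_\omega$, and $\mathsf E\psi$ becomes $\sqrt{2/\pi}\,\omega g_\omega\psi$.

*Step 1: the distribution of risk aversion.* At $\varepsilon=0$, (3.4) gives
$$\int(\omega^2+\gamma Q)^{-1}\lambda(\mathrm d\gamma)=\int(\omega^2+\gamma Q)^{-1}\widetilde\lambda(\mathrm d\gamma),\qquad\omega>0.$$
The two measures have the same moments, so $\lambda=\widetilde\lambda$.

*Step 2: the interaction in the drift.* Put $\mathcal D_1=\mathcal J-\widetilde{\mathcal J}=C(\mathcal K-\widetilde{\mathcal K})$. For $f,h\in C_c^\infty((0,\infty);\mathbb R^k)$, let $a=\mathsf R\mathbf 1f$ and $b=\mathsf R\mathbf 1h$. The first-order term of (3.4) with the sign $+$ gives
$$\int_0^\infty\langle\mathcal D_1a',b\rangle\,\mathrm d\tau=0.$$
Since $a''=\Omega a-\mathbf 1f$ vanishes at $0$, we have $\mathsf R\mathbf 1f''=a''$, and similarly for $b$. Apply the identity to $(f'',h)$ and to $(f,h'')$, and subtract. Integration by parts gives
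$$0=\int_0^\infty\bigl(\langle\mathcal D_1a''',b\rangle-\langle\mathcal D_1a',b''\rangle\bigr)\mathrm d\tau=\langle\mathcal D_1a'(0),b'(0)\rangle=\langle\mathcal D_1\mathsf E^*\mathbf 1f,\mathsf E^*\mathbf 1h\rangle.$$

The vectors $\mathsf E^*\mathbf 1f$ are dense in $\mathcal H$. Indeed, a vector $\psi$ orthogonal to all of them satisfies $\mathbf 1^*e^{-\tau\Omega^{1/2}}\psi=0$ for every $\tau\geq0$. Even derivatives at $0$ give $Q^n\int\gamma^n\psi\,\mathrm d\lambda=0$, so $\psi=0$. Hence $\mathcal D_1=0$.

*Step 3: the interaction in the reward.* The two markets now have the same $\mathcal A$, $\mathcal J$ and $Z_\varepsilon$. Put $\mathcal D=\mathcal W-\widetilde{\mathcal W}=-S(\mathcal K-\widetilde{\mathcal K})$. The resolvent identity reads
$$\widetilde{\mathsf R}_\varepsilon^\pm-\mathsf R_\varepsilon^\pm=\varepsilon^2\widetilde{\mathsf R}_\varepsilon^\pm\mathcal D\mathsf R_\varepsilon^\pm.$$
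Add the two signs and use (3.3). The first-order terms containing $\mathcal J$ cancel, and (3.4) gives
$$\mathbf 1^*\bigl[2\mathsf R\mathcal D\mathsf R+\varepsilon(\mathsf R\mathcal D\mathsf EZ\mathsf E^*+\mathsf EZ\mathsf E^*\mathcal D\mathsf R)+O(\varepsilon^2)\bigr]\mathbf 1=0.$$

After the sine transform, $\mathsf EZ\mathsf E^*$ has the continuous kernel $\frac2\pi\eta\omega\,g_\eta Zg_\omega$. The vanishing of the coefficients of $\varepsilon^0$ and $\varepsilon^1$ is therefore exactly (3.5). Lemma 3.2 gives $\mathcal D=0$. ∎

## 4 Identification from a Single Risk Level

In this section we fix $v$ and absorb it into $Q$ and $G$. We first show that a map intertwining two equilibrium systems must be the identity once its domain is large enough. We then verify this domain condition for weak analytic kernels.

### 4.1 Rigidity of the State-Space Representation

With $z=p+\gamma Gx$ and $y=(x,z)$, the system defining $\Lambda_v$ becomes
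$$\dot y=\mathbb Hy+\mathbb Bf,\qquad x_0=0,\qquad z_T=0,\qquad\Lambda_vf=\mathbb Cy.$$
Here $\mathbb B\alpha=(0,-\mathbf 1\alpha)$, $\mathbb C(x,z)=\mathbf 1^*x$, and
$$\mathbb H=\begin{pmatrix}H_{11}&I\\H_{21}&H_{22}\end{pmatrix},\qquad\begin{aligned}H_{11}&=A+C\mathcal K-\gamma G,\qquad H_{22}=\gamma G-A^\top,\\H_{21}&=\gamma Q-S\mathcal K+\gamma A^\top G+\gamma GH_{11}.\end{aligned}\tag{4.1}$$

Let $\mathcal X=\mathcal H\times\{0\}$ and $\mathcal Z=\{0\}\times\mathcal H$. At a regular level, invertibility of $\Delta(v)$ says that $\mathcal H^2$ is the direct sum of $\mathcal Z$ and $e^{-T\mathbb H}\mathcal X$. Let $\Pi$ be the projection onto the first summand along the second. Variation of constants gives
$$(\Lambda_vf)_t=\int_0^T\mathbb Ce^{t\mathbb H}\bigl(1_{\{s<t\}}I-\Pi\bigr)e^{-s\mathbb H}\mathbb Bf_s\,\mathrm ds.\tag{4.2}$$

Call a market *observable* if $\mathbb C\mathbb H^ny=0$ for all $n\ge0$ implies $y=0$. For two markets, define
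$$\Gamma=\overline{\operatorname{span}}\bigl\{(\mathbb H^n\mathbb B\alpha,\widetilde{\mathbb H}^n\widetilde{\mathbb B}\alpha):n\ge0,\ \alpha\in\mathbb R^k\bigr\}\subset\mathcal H^2\times\widetilde{\mathcal H}^2.$$

**Lemma 4.1.** *Suppose that $v$ is regular for both markets, that $\Lambda_v=\widetilde\Lambda_v$, and that the second market is observable. Suppose also that, for every polynomial $w$, the vector $(0,w)$ is the first component of an element of $\Gamma$. Then the markets are equivalent.*

*Proof.* The kernel in (4.2) is the restriction of an entire function on each side of the diagonal. Comparing Taylor coefficients and passing to the closed span, we find that for $(y,\widetilde y)\in\Gamma$ and $n\ge0$,
$$\mathbb C\mathbb H^ny=\widetilde{\mathbb C}\widetilde{\mathbb H}^n\widetilde y,\qquad\mathbb C\mathbb H^n\Pi y=\widetilde{\mathbb C}\widetilde{\mathbb H}^n\widetilde\Pi\widetilde y.\tag{4.3}$$
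By observability, $\Gamma$ is the graph of a closed operator $U$. The space $\Gamma$ is invariant under $\mathbb H\oplus\widetilde{\mathbb H}$, so $U$ intertwines $\mathbb H$ with $\widetilde{\mathbb H}$, and likewise their exponentials.

We claim that $U$ preserves both boundary subspaces. Let $y\in\operatorname{dom}U$. If $y\in\mathcal Z$, then $(I-\Pi)y=0$. By (4.3) and observability, $(I-\widetilde\Pi)Uy=0$, so $Uy\in\widetilde{\mathcal Z}$. If $y\in\mathcal X$, then $\Pi e^{-T\mathbb H}y=0$. In the same way $\widetilde\Pi e^{-T\widetilde{\mathbb H}}Uy=0$, so $Uy\in\widetilde{\mathcal X}$.

For a polynomial $w$ we may therefore write $U(0,w)=(0,U_0w)$. The vector $(w,0)=\mathbb H(0,w)-(0,H_{22}w)$ also belongs to $\operatorname{dom}U$, and
$$U(w,0)=\bigl(U_0w,\ H_{22}U_0w-U_0H_{22}w\bigr).$$
This vector lies in $\widetilde{\mathcal X}$, so $U_0$ intertwines multiplication by $\gamma G-A^\top$ on the two spaces.

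Moreover, $U_0$ fixes the constants, because $U\mathbb B=\widetilde{\mathbb B}$. Since $G$ is invertible, the functions $(\gamma G-A^\top)^n\alpha$ span all polynomials. Hence $U_0$ sends each polynomial to the same polynomial in $\widetilde{\mathcal H}$.

Now (4.3) with $n=0$ and $y=(w,0)$ gives $\int w\,\mathrm d\lambda=\int w\,\mathrm d\widetilde\lambda$. Thus $\lambda=\widetilde\lambda$. The closed operator $U$ is the identity on a dense subspace, so $U=I$ and $\mathbb H=\widetilde{\mathbb H}$. The first column of (4.1) gives $C\mathcal K=C\widetilde{\mathcal K}$ and then $S\mathcal K=S\widetilde{\mathcal K}$. ∎

### 4.2 Weak Analytic Kernels and Finite Type Spaces

For a kernel represented by a power series $K(\gamma,\gamma')=\sum_{i,j\geq0}K_{ij}\gamma^i\gamma'^j$, put
$$\|K\|_r=\sum_{i,j}\|K_{ij}\|r^{i+j}.$$
Let $\mathcal E_r$ be the Banach space of vector-valued series $w=\sum w_n\gamma^n$ with norm $\sum|w_n|r^n$. If $r\ge\overline\gamma$, then $\mathcal K$ and $\mathcal K^*$ have norm at most $\|K\|_r$ on both $\mathcal H$ and $\mathcal E_r$.

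Choose $\rho$ such that $\|\mathbb H\|\leq\rho-1$ for every market with $\kappa_K\le1$. Define
$$P(\zeta)=(\zeta+A^\top)(\zeta-A),\qquad F(\zeta)=(\zeta+A^\top)C-S,$$
$$r=\overline\gamma+1+\|Q^{-1}\|\max_{|\zeta|\le\rho}\|P(\zeta)\|.$$
Fix $\delta\in(0,1]$ such that (2.3) holds whenever $\kappa_K\le\delta$, and such that
$$\delta\,\|Q^{-1}\|\max_{|\zeta|\le\rho}\|F(\zeta)\|<1.\tag{4.4}$$
The constants $r$ and $\delta$ depend only on $v$, $\Theta$ and the common matrices.

**Lemma 4.2.** *If $\|K\|_r<\delta$, the market is observable. Moreover, for every polynomial $w$ there are $\phi_n\in\mathbb R^k$ such that $\sum\phi_n\zeta^n$ converges for $|\zeta|<\rho$ and*
$$(0,w)=\sum_{n\ge0}\mathbb H^n\mathbb B\phi_n.\tag{4.5}$$

*Proof.* A calculation from (4.1) gives
$$H_{21}-(\zeta-H_{22})(\zeta-H_{11})=\gamma Q-P(\zeta)+F(\zeta)\mathcal K=:\mathcal L(\zeta).$$
We show that one can divide by $\mathcal L(\zeta)$ with a remainder independent of $\gamma$.

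For $|\zeta|<\rho$, the matrix $N=P(\zeta)Q^{-1}$ has norm at most $r-1$. For $h\in\mathcal E_r$, set
$$\mathsf q_\zeta h=Q^{-1}\sum_{n\geq1}\ \sum_{i+j=n-1}\gamma^iN^jh_n,\qquad\mathsf r_\zeta h=\sum_{n\geq0}N^nh_n.$$
These operators are holomorphic in $\zeta$ and satisfy
$$(\gamma Q-P(\zeta))\mathsf q_\zeta h+\mathbf 1\mathsf r_\zeta h=h.$$
Since $\sum_{i+j=n-1}r^i(r-1)^j\le r^n$, we have $\|\mathsf q_\zeta\|\le\|Q^{-1}\|$ on $\mathcal E_r$. By (4.4), we may define
$$h(\zeta)=-(I+F(\zeta)\mathcal K\mathsf q_\zeta)^{-1}w,\qquad x(\zeta)=\mathsf q_\zeta h(\zeta),\qquad\phi(\zeta)=\mathsf r_\zeta h(\zeta).$$
These functions are holomorphic for $|\zeta|<\rho$ and real for real $\zeta$. They satisfy $\mathcal L(\zeta)x(\zeta)+\mathbf 1\phi(\zeta)=-w$.

With $y(\zeta)=\bigl(x(\zeta),(\zeta-H_{11})x(\zeta)\bigr)$, the last identity reads
$$(\zeta-\mathbb H)y(\zeta)+\mathbb B\phi(\zeta)=(0,w).$$
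Apply $(\zeta-\mathbb H)^{-1}$ and integrate over $|\zeta|=\rho-\frac12$. The integral of $y$ vanishes, and (4.5) follows with $\phi_n$ the Taylor coefficients of $\phi$.

The same division applies to $\mathcal L^\top(\zeta)=\gamma Q-P(\zeta)^\top+\mathcal K^*F(\zeta)^\top$. It yields holomorphic $b$ and $\psi$ with $\mathcal L^\top b+\mathbf 1\psi=-w$, that is,
$$(\zeta-\mathbb H^*)\bigl((\zeta-H_{22}^*)b,\ b\bigr)-\mathbb C^*\psi=(w,0).$$
The same integration shows that the closed span of the vectors $\mathbb H^{*n}\mathbb C^*\alpha$ contains every $(w,0)$, and hence contains $\mathcal X$. It then contains $\mathbb H^*(w,0)=(H_{11}^*w,w)$, so it equals $\mathcal H^2$. This is observability. ∎

**Theorem 4.3.** *Under Assumption 2.1, fix $v>0$ and let $r,\delta$ be as above. If $\|K\|_r<\delta$ and $\|\widetilde K\|_r<\delta$, then $v$ is regular for both markets, and $\Lambda_v=\widetilde\Lambda_v$ implies that they are equivalent. The measures $\lambda$ and $\widetilde\lambda$ are arbitrary.*

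*Proof.* Regularity follows from (2.3), and the second market is observable by Lemma 4.2. Since $\|\widetilde{\mathbb H}\|<\rho$, the coefficients in (4.5) also make $\sum\widetilde{\mathbb H}^n\widetilde{\mathbb B}\phi_n$ converge. Hence $(0,w)$ is the first component of an element of $\Gamma$, and Lemma 4.1 applies. ∎

Call a market with finitely many types *minimal* if it is observable and the vectors $\mathbb H^n\mathbb B\alpha$ span $\mathcal H^2$.

**Corollary 4.4.** *Fix $v>0$. For each finitely supported $\lambda$, all kernels outside a proper algebraic subset give minimal markets. Two minimal markets for which $v$ is regular and $\Lambda_v=\widetilde\Lambda_v$ are equivalent.*

*Proof.* Minimality consists of two full-rank conditions on matrices that are polynomial in the entries of $K$. Both hold at $K=0$, by Lemma 4.2 and the identity $\mathbb H(0,w)=(w,H_{22}w)$. For minimal markets, $\Gamma$ projects onto $\mathcal H^2$, so Lemma 4.1 applies. ∎

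**Remark 4.1.** By analyticity, the kernel in (4.2) is determined by its restriction to any square $(t_1,t_2)^2\subset(0,T)^2$. In all our identification results, the rewards and observations may thus be confined to one arbitrarily short time window.

## 5 Explicit Models and Sharpness

In Sections 5.1 and 5.2 we take $k=1$, $C=0$, $S\ne0$ and symmetric kernels, and we display $v$ again. Equation (3.1) becomes
$$-\ddot x+L_vx=\mathbf 1f,\qquad x_0=0,\qquad\dot x_T+(vG\gamma-A)x_T=0,\tag{5.1}$$
where $L_v=A^2+vQ\gamma-S\mathcal K$ is self-adjoint.

Let $\operatorname{Lip}K$ be the supremum over $\gamma'$ of the Lipschitz constant of $K(\cdot,\gamma')$ on $\Theta$. The normalization $M=I$ preserves the ratio of the running penalty to $S$. Thus the constant $vQ/|S|$ below equals $vQ_0/|S|$ in the original units.

### 5.1 A Lipschitz Threshold

**Lemma 5.1.** *If $\operatorname{Lip}K<vQ/|S|$, then the constant function $1$ is cyclic for $L_v$.*

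*Proof.* Let $\mathsf P$ be the orthogonal projection onto $\{L_v^n1:n\geq0\}^\perp$, and put $L^0=A^2+vQ\gamma$. Then $\mathsf P1=0$ and $L_v\mathsf P-\mathsf PL^0=-S\mathsf P\mathcal K$.

We use the Hilbert-Schmidt commutator estimate of Birman and Solomyak [17], and recall its proof. Left multiplication by $L_v$ and right multiplication by $L^0$ are commuting self-adjoint operators on the Hilbert-Schmidt class. For a polynomial $\phi$, evaluate its divided difference at this pair and apply the result to $L_v\mathsf P-\mathsf PL^0$. This gives $\phi(L_v)\mathsf P-\mathsf P\phi(L^0)$. By the spectral theorem,
$$\|\phi(L_v)\mathsf P-\mathsf P\phi(L^0)\|_{\rm HS}\le\operatorname{Lip}(\phi)\,|S|\,\|\mathsf P\mathcal K\|_{\rm HS},$$
with the Lipschitz constant taken on an interval containing both spectra.

Apply the operator on the left to $1$. A Lipschitz function extends to a larger interval with the same constant, and Bernstein polynomials approximate it without increasing that constant. Hence every Lipschitz $w$ on $\Theta$ satisfies
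$$\|\mathsf Pw\|\le\frac{|S|}{vQ}\operatorname{Lip}(w)\,\|\mathsf P\mathcal K\|_{\rm HS}.\tag{5.2}$$
Taking $w=K(\cdot,\gamma')$ and integrating gives
$$\|\mathsf P\mathcal K\|_{\rm HS}^2=\int\|\mathsf PK(\cdot,\gamma')\|^2\lambda(\mathrm d\gamma')\le\Bigl(\frac{|S|\operatorname{Lip}K}{vQ}\Bigr)^2\|\mathsf P\mathcal K\|_{\rm HS}^2.$$
Thus $\mathsf P\mathcal K=0$. By (5.2), $\mathsf P$ annihilates all Lipschitz functions, so $\mathsf P=0$. ∎

**Theorem 5.2.** *In the scalar model (5.1), let $v$ be regular for two markets whose symmetric kernels have Lipschitz constants below $vQ/|S|$. If $\Lambda_v=\widetilde\Lambda_v$, then $\lambda=\widetilde\lambda$ and $K=\widetilde K$ almost everywhere.*

*Proof.* The change of coordinates $(x,z)\mapsto(x,z+H_{11}x)$ fixes $\mathcal Z$ pointwise, preserves $\mathbb C$, and transforms $\mathbb H$ into
$$\begin{pmatrix}0&I\\L_v&0\end{pmatrix}.$$
Lemma 5.1 therefore shows that both markets are observable.

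Furthermore, $\mathbb H^{2n}\mathbb B=(0,-L_v^n1)$ and $\mathbb C\mathbb H^{2n+1}\mathbb B=-\langle L_v^n1,1\rangle$. By (4.2), these moments agree for the two markets. Thus $\|\phi(L_v)1\|=\|\phi(\widetilde L_v)1\|$ for every polynomial $\phi$.

Given $w\in\mathcal H$, choose polynomials with $\phi_n(L_v)1\to w$. The sequence $\phi_n(\widetilde L_v)1$ is then Cauchy, so $(0,w)$ is the first component of an element of $\Gamma$. Lemma 4.1 completes the proof. ∎

### 5.2 Hidden Modes and Sharpness

When $1$ is not cyclic, the remaining modes affect the average only through the terminal condition.

**Lemma 5.3.** *Suppose that $L_v-A^2$ is uniformly positive. Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ be an orthogonal $L_v$-invariant decomposition with $1\in\mathcal H_0$. Write $L_{v,0},L_{v,1}$ for the restrictions of $L_v$, and $\gamma_{ij}$ for the blocks of multiplication by $\gamma$. Put*
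$$Y=\frac{L_{v,1}^{1/2}\coth(TL_{v,1}^{1/2})-A}{vG},\qquad\gamma_*=\gamma_{00}-\gamma_{01}(\gamma_{11}+Y)^{-1}\gamma_{10}.$$
*Then $Y\succeq0$, the level $v$ is regular, and $\Lambda_v$ is the response of (5.1) on $\mathcal H_0$ with $L_v$ replaced by $L_{v,0}$ and the terminal $\gamma$ replaced by $\gamma_*$.*

*Proof.* Regularity follows from (2.2), and $Y\succeq0$ because $L_{v,1}\succeq A^2$.

Write the solution as $x=x^0+x^1$. The second component satisfies $\ddot x^1=L_{v,1}x^1$ and $x^1_0=0$. Hence $\dot x^1_T=L_{v,1}^{1/2}\coth(TL_{v,1}^{1/2})x^1_T$, and $x^1$ is determined by $x^1_T$. The $\mathcal H_1$ component of the terminal condition is
$$(\gamma_{11}+Y)x^1_T=-\gamma_{10}x^0_T.$$
Substituting this into the $\mathcal H_0$ component gives an equivalent problem of the stated form. Finally, $\mathbf 1^*x=\mathbf 1^*x^0$. ∎

**Theorem 5.4.** *In the scalar model (5.1), let $\lambda$ be any probability measure on $\Theta$, with mean $\gamma_{\rm avg}$, and fix $v>0$. There is $\gamma_*\in[\underline\gamma,\gamma_{\rm avg}]$ such that the market with kernel*
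$$K(\gamma,\gamma')=\frac{vQ}{S}\,(\gamma+\gamma'-\gamma_{\rm avg}-\gamma_*)$$
*is regular at $v$ and has the same response $\Lambda_v$ as the single-type market $(\delta_{\gamma_*},0)$. In particular, Theorem 5.2 fails if the Lipschitz constant $vQ/|S|$ is allowed.*

*Proof.* Consider $K=\frac{vQ}S(\gamma+\gamma'-b)$ with $b\in\mathbb R$. Then
$$L_v1=\bigl(A^2+vQ(b-\gamma_{\rm avg})\bigr)1.$$
Take $\mathcal H_0=\mathbb R1$. The compression of $\mathcal K$ to $\mathcal H_1$ vanishes, so $L_{v,1}=A^2+vQ\gamma_{11}$ does not depend on $b$. Neither does the number
$$\gamma_*=\min_{w\perp1}\bigl\{\langle\gamma(1+w),1+w\rangle+\langle Yw,w\rangle\bigr\}$$
defined in Lemma 5.3. This formula shows that $\underline\gamma\le\gamma_*\le\gamma_{\rm avg}$.

Choose $b=\gamma_{\rm avg}+\gamma_*$. Then $L_{v,0}=A^2+vQ\gamma_*$, so Lemma 5.3 applies. The reduced problem is exactly (5.1) for $(\delta_{\gamma_*},0)$. ∎

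**Theorem 5.5.** *In the scalar model (5.1), let $\lambda$ have infinite support, and let $v_1,\dots,v_n>0$. There are symmetric polynomial kernels $K$ and $\widetilde K$, different in $L^2(\lambda\otimes\lambda)$, for which all these levels are regular and $\Lambda_{v_j}=\widetilde\Lambda_{v_j}$ for $j=1,\dots,n$.*

*Proof.* Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of $\lambda$. Multiplication by $\gamma$ is tridiagonal in this basis, with off-diagonal entries $b_j=\langle\gamma\pi_{j-1},\pi_j\rangle$. For $\beta$ in the unit sphere of $\mathbb R^{n+1}$, define
$$SK^\beta=Q\sum_{j=1}^nv_jb_j(\pi_{j-1}\otimes\pi_j+\pi_j\otimes\pi_{j-1})+\sum_{j=0}^n\beta_j\,\pi_{n+j}\otimes\pi_{n+j}-c\sum_{j=0}^{2n}\pi_j\otimes\pi_j.$$
Choose $c$ so large that $S\mathcal K^\beta\preceq0$ for every $\beta$. Then $L_v-A^2$ is uniformly positive for each $v>0$.

The operator $L_{v_j}$ is tridiagonal, and its entry in position $(j-1,j)$ vanishes. We may therefore apply Lemma 5.3 with $\mathcal H_0=\operatorname{span}(\pi_0,\dots,\pi_{j-1})$. The restriction $L_{v_j,0}$ is independent of $\beta$, and $\gamma_{10}=b_j\,\pi_j\otimes\pi_{j-1}$. Hence $\Lambda_{v_j}$ depends on $\beta$ only through the continuous function
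$$s_j(\beta)=\langle(\gamma_{11}+Y)^{-1}\pi_j,\pi_j\rangle.$$

By the Borsuk-Ulam theorem, the continuous map $(s_1,\dots,s_n)$ from this sphere to $\mathbb R^n$ takes the same value at some pair $\beta,-\beta$. Take $K=K^\beta$ and $\widetilde K=K^{-\beta}$. ∎

### 5.3 Financial Interpretation

In the market of [5, Section 4.3], the type $\theta$ is uniform on $[0,1]$, risk aversion is a strictly decreasing affine function of $\theta$, and
$$K=\kappa_0\,e_0\otimes e_0+\kappa_1\,e_1\otimes e_1+\kappa_2\,e_2\otimes e_2.$$
Here $e_0=1$ is the consensus mode, while $e_1$ and $e_2$ are multiples of $\cos\pi\theta$ and $\sin\pi\theta-2/\pi$. Assume that $D$ is invertible and $(C,S)\ne(0,0)$.

For arbitrary $\kappa_0,\kappa_1,\kappa_2$, Theorem 3.3 determines this market among all markets with scalar kernels. The three modes are entire functions of $\gamma$, so $\|K\|_r<\delta$ when $\max_i|\kappa_i|$ is small enough. In that case $\Lambda_1$ alone determines it among the scalar kernels covered by Theorem 4.3. In both cases the observer need not know the rank of the kernel or the shapes of its modes.

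The spread in risk aversion is essential. If $\gamma$ is constant on $[0,1]$, the response to a common reward is the same for every $\theta$ and does not depend on $\kappa_1$ or $\kappa_2$.

The boundary term $\Pi$ in (4.2) is also essential. Without it, (4.2) is the convolution produced by an initial value problem. In the scalar model, this convolution depends only on the moments $\langle L_v^n1,1\rangle$. Starting from $K=0$ and a measure of infinite support, conjugate $L_v$ by a small rotation in the plane of $\pi_1,\pi_2$. This preserves the moments and produces an arbitrarily small nonzero polynomial kernel.

## 6 Conclusion

For linear-quadratic games with distinct risk aversions, known common matrices and nondegenerate control, aggregate data separate heterogeneous preferences from heterogeneous interactions. Responses at infinitely many risk levels determine every market up to equivalence. One level suffices among small analytic kernels and among generic finite markets. In the scalar symmetric model with interaction through the reward, one level suffices below the Lipschitz threshold $vQ_0/|S|$, and an exact representative agent can appear at the threshold.

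These are uniqueness results for exact data, and we have not proved a stability estimate. It would be useful to know how many kernel modes can be recovered at a given noise level. We also leave open whether a sharp Lipschitz threshold exists for vector-valued states, and whether the results extend to the nonlinear games of [5].
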